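# Isoperimetric Monotonicity and the Rendezvous of Convex Robot Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Euclidean curve shortening, the isoperimetric ratio of a convex curve improves monotonically. This is Gage's theorem. We ask whether it has a counterpart for linear polygon shortening, in which each robot pursues the midpoint of its two neighbors. No nonconstant continuous function of the shape of the enclosed region is monotone for all convex formations. We consider instead the power mean, of order $p$, of the areas of the triangles formed by three consecutive robots, divided by the area of the polygon. This ratio is nondecreasing for all strictly convex polygons, with any number of vertices, if and only if $-2-\sqrt5\le p\le 3-2\sqrt2$. In that range it increases strictly unless the polygon is affinely regular. For $p=0$ the same monotonicity holds for the midpoint iteration.

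## I. Introduction

We consider $n$ robots at positions $z_1,\dots,z_n\in\mathbb C$ that rendezvous under the law

$$\dot z_i=\tfrac12(z_{i+1}-z_i)+\tfrac12(z_{i-1}-z_i),\tag{1}$$

with indices modulo $n$. Smith, Broucke, and Francis [1] proposed (1) as a polygonal analogue of curve shortening, with the aim that the formation should become more organized as it shrinks. The polygon collapses to an elliptical point. They proved that star formations and strict convexity are preserved, and that the perimeter and area of a convex polygon decrease.

These results leave open whether the shape improves at every instant or only in the limit. For convex curves the answer is known. Gage [2] showed that curve shortening decreases the ratio of squared length to area, and Gage and Hamilton [3] found a monotone entropy. Affine curve shortening similarly improves the affine isoperimetric ratio [4]. In this paper we look for a ratio that plays the same role for (1).

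The linear scheme has a long history. Its discrete-time relative, the passage to the midpoint polygon, goes back to Darboux [5]. Limiting shapes are described in [6]–[8], solitons in [9], and higher order versions in [10]. Sharp bounds on the area lost in one step are given in [11], and a Huisken-type formula for nonlinear variants in [12]. The Fourier expansion does supply monotone quantities, such as the share of energy in the first harmonic. However, we know of no monotonicity theorem for (1) that compares the local geometry of the polygon with its area.

A candidate comes from geometric probability. Call the triangle $z_{i-1}z_iz_{i+1}$ an *ear*. Rényi and Sulanke [13] showed that, among convex $n$-gons of given area, the affinely regular ones maximize the product of the ear areas (see also [14]). Let $I_p$ be the power mean of order $p$ of the ear areas, divided by the area of the polygon. Then $I_0$ is the Rényi–Sulanke ratio, and $I_{1/3}$ is a discrete affine isoperimetric ratio.

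We prove the following for strictly convex polygons evolving by (1):

1. No nonconstant continuous function of the enclosed region, invariant under translation and dilation, is monotone for all such polygons.
2. If $-2-\sqrt5\le p\le3-2\sqrt2$, then $I_p$ increases strictly unless the polygon is affinely regular.
3. For every other real $p$, including $p=1/3$, there is a polygon for which $I_p$ initially decreases.

We also show that $I_0$ is monotone under the midpoint iteration.

The geometric ingredient is Minkowski's mixed area inequality. The idea of deriving entropy estimates from mixed volume inequalities is taken from Andrews [15]. Craizer, Teixeira, and da Silva [16] applied Minkowski's inequality to polygons whose ears all have the same area. Most of the work here concerns unequal ears, and this is where the two critical exponents arise.

## II. Measuring the shape of a formation

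This section fixes notation and examines two ways of measuring shape.

### A. Sides and ears

An $n$-gon is *strictly convex* if it is simple and all its internal angles are less than $\pi$. We number its vertices counterclockwise. Such a polygon remains strictly convex under (1) for all $t\ge0$ [1]. It is *affinely regular* if it is the image of a regular convex $n$-gon under an invertible affine map. Every triangle is affinely regular, so we assume $n\ge4$.

Write $[u,w]=\Im\{\bar uw\}$ and $v_i=z_{i+1}-z_i$, and define

$$H_i=[v_{i-1},v_i],\qquad c_i=[v_{i-1},v_{i+1}],\qquad S=\sum[z_i,z_{i+1}],\qquad \sigma=\frac1S\sum H_i .$$

Unmarked sums run over one period. Thus $H_i>0$ is twice the area of the ear at $z_i$, and $S$ is twice the area of the polygon. Ears at nonadjacent vertices have disjoint interiors, and no three vertices are pairwise adjacent. Hence almost every point lies in at most two ears, and

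$$0<\sigma\le2.\tag{2}$$

### B. Measuring by the enclosed region

One might first try Gage's own ratio. It fails, along with every other continuous measure of the shape of the region.

**Theorem 1.** *Let $J$ be a real function on convex polygonal regions with nonempty interior. Suppose that $J$ is continuous in the Hausdorff metric and invariant under translations and dilations. If $J$ is nondecreasing under (1) for every $n$ and every strictly convex $n$-gon, then $J$ is constant.*

*Proof:* Let $K$ be such a region, and let $L$ be its intersection with a closed half-plane, with nonempty interior. Place $N$ robots at each vertex of $L$ and one at each remaining vertex of $K$, numbered in order along $\partial K$. Let $K_N$ be their convex hull at time $t=N$. The initial configuration is a limit of strictly convex polygons, so $J(K_N)\ge J(K)$.

The solution of (1) is $z_i(t)=\mathbb E\,z_{i+W_t}(0)$, where $W_t$ is the rate-one simple random walk on $\mathbb Z$. We have $\Pr(|W_N|\ge N/3)\le9/N$ and $\max_k\Pr(W_N=k)\to0$. Only boundedly many robots start outside $L$. Hence, at time $N$, every robot is within $o(1)$ of $L$, and the middle robot of each cluster is within $o(1)$ of its starting vertex. Therefore $K_N\to L$ and $J(L)\ge J(K)$.

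A small copy of any convex polygonal region can be obtained from $K$ by finitely many such cuts. Thus $J(K')\ge J(K)$ for all $K$ and $K'$. ∎

### C. Ear ratios

By Theorem 1, a useful measure must take account of where the robots lie on the boundary.

**Definition 2.** The *ear ratio* of order $p$ is $I_p=M_p(H)/S$, where $M_p(H)=(\frac1n\sum H_i^p)^{1/p}$ for $p\ne0$, and $M_0(H)$ is the geometric mean.

The ratio is affinely invariant. On affinely regular $n$-gons it equals $\frac4n\sin^2\frac\pi n$.

Under (1) we have $\dot z_i=\frac12(v_i-v_{i-1})$ and $\dot v_i=\frac12(v_{i-1}+v_{i+1})-v_i$. Consequently,

$$\dot H_i=-2H_i+\tfrac12(c_{i-1}+c_i),\qquad \dot S=\sum[\dot z_i,v_{i-1}+v_i]=-\sigma S.\tag{3}$$

Introduce the quadratic form

$$Q(x)=\sum\left(\frac{2x_{i-1}x_i}{H_i}-\frac{c_ix_i^2}{H_iH_{i+1}}\right),\qquad x\in\mathbb R^n,$$

and the positive numbers

$$f_i=\left(\frac{H_i^pH_{i+1}+H_iH_{i+1}^p}{2}\right)^{1/2},\qquad U_i=\frac{f_{i-1}f_i}{H_i}.\tag{4}$$

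By (3), the coefficient of $c_i$ in $\sum H_i^{p-1}\dot H_i$ is $f_i^2/(H_iH_{i+1})$. Therefore, for every real $p$,

$$\Big(\sum H_i^p\Big)\frac{d}{dt}\log I_p=2\sum U_i-Q(f)-(2-\sigma)\sum H_i^p.\tag{5}$$

## III. Two cyclic inequalities

We now bound $\sum U_i$ from below. In this section $H$ is any positive periodic sequence, and $f$ and $U$ are given by (4). Put

$$q=-p,\qquad u_i=\frac{H_{i-1}}{H_i},\qquad w_i=\frac{H_{i+1}}{H_i},\qquad \psi(r)=\Big(\frac{r+r^p}2\Big)^{1/2}.$$

Then $u_{i+1}=1/w_i$, and

$$f_{i-1}=H_i^{(1+p)/2}\psi(u_i),\qquad f_i=H_i^{(1+p)/2}\psi(w_i),\qquad U_i=H_i^p\psi(u_i)\psi(w_i).\tag{6}$$

We also write

$$y_i=\tfrac12\log w_i,\qquad m_i=\tfrac12(H_i^p+H_{i+1}^p),\qquad L_i=\log\big(\psi(u_i)\psi(w_i)\big),$$

and define the even function

$$\gamma(y)=\log\cosh((1+q)y)-(q-1)\,y\tanh(qy).$$

**Lemma 3.** *For every real $p$,*

$$\sum U_i=\sum m_i\big(1+\gamma(y_i)\big)+\sum H_i^p\big(e^{L_i}-1-L_i\big).$$

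*The last sum is nonnegative.*

*Proof:* We have $\log\psi(e^{2y})=\frac12(1-q)y+\frac12\log\cosh((1+q)y)$ and $H_i^p-H_{i+1}^p=2m_i\tanh(qy_i)$. Hence

$$H_i^p\log\psi(w_i)+H_{i+1}^p\log\psi(u_{i+1})=m_i\gamma(y_i).$$

Summing gives $\sum H_i^pL_i=\sum m_i\gamma(y_i)$. Now use $U_i=H_i^pe^{L_i}$, $\sum m_i=\sum H_i^p$, and $e^L\ge1+L$. ∎

**Lemma 4.** *Let $y>0$. (i) If $0\le q\le1+\sqrt2$, then $\gamma(y)>\tanh y\,\tanh(qy)$. (ii) If $0\le q\le2+\sqrt5$, then $\gamma(y)>0$.*

*Proof:* For $x>0$ we have $\cosh x=\prod_{k\ge1}(1+a_k)$, where $a_k=x^2/((k-\frac12)\pi)^2$. The inequality $\log(1+2a)>2a/(1+a)$ for $a>0$ then gives

$$\log\cosh(\sqrt2x)=\sum_{k\ge1}\log(1+2a_k)>\sum_{k\ge1}\frac{2a_k}{1+a_k}=x\tanh x.$$

Take $x=(1+q)y/\sqrt2$. If $q\le1+\sqrt2$, then $x\ge qy$, so $\gamma(y)>y\tanh(qy)$. This proves (i), and also (ii) in that range.

If $q\ge1+\sqrt2$, then $x\le qy$. Since $\tanh x/x$ is decreasing,

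$$x\tanh x\ge\frac{(1+q)^2}{2q}\,y\tanh(qy).$$

Finally, $(1+q)^2\ge2q(q-1)$ for $0\le q\le2+\sqrt5$. ∎

The main result of the section is the following.

**Theorem 5.** *Let $-2-\sqrt5\le p\le3-2\sqrt2$. Every positive periodic sequence $H$ satisfies*

$$\sum U_i\ge\sum H_i^p,\tag{7}$$

$$\Big(\sum U_i\Big)\Big(\sum H_i\Big)\ge\Big(\sum f_i\Big)^2.\tag{8}$$

*In each, equality holds if and only if $H$ is constant.*

For the most negative exponents, we will redistribute the terms of $\sum H_i$ between neighbors before applying the Cauchy–Schwarz inequality. The next lemma supplies the weights.

**Lemma 6.** *Let $2\le q\le17/4$. There are functions $X>0$ and $\rho$ on $(0,\infty)$ such that, for all $r,u,w>0$:*

*(i) $X(r)^2+rX(1/r)^2=1+r$;*

*(ii) $\sqrt{\psi(u)\psi(w)}\,\big(X(u)+X(w)\big)\ge\psi(u)\rho(u)+\psi(w)\rho(w)$;*

*(iii) $\rho(r)+\rho(1/r)\ge2$, with strict inequality if $r\ne1$.*

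*Proof:* Let $E=\sqrt\psi$. This function decreases up to $r_0=q^{1/(q+1)}$ and increases afterwards. With $E_0=E(r_0)$ we have

$$\tfrac54\le r_0\le e,\qquad \tfrac45\le E_0^4\le1.\tag{9}$$

The upper bounds are immediate. The first lower bound holds because $\log q-(q+1)\log\frac54$ is concave and is positive at $q=2$ and $q=5$. The second holds because

$$2E_0^4\ge\min_{r>0}\,(r+r^{-17/4})=\tfrac{21}{17}\big(\tfrac{17}4\big)^{4/21}>1.62.$$

Define

$$X(r)=\frac1{E(r)}\quad(r\le1),\qquad X(r)=\Big(1+r\big(1-X(1/r)^2\big)\Big)^{1/2}\quad(r>1).$$

Then (i) holds.

*Proof of (ii).* We first check that $N=XE$ is nondecreasing. It equals $1$ on $(0,1]$, and both factors increase on $[r_0,\infty)$. By (9), it remains to consider $r=e^{2y}$ with $0\le y\le\frac12$. Using $\psi(1/r)=r^{(q-1)/2}\psi(r)$, we find

$$N^2=2e^{\kappa y}Z-e^{2\kappa y},\qquad \kappa=\tfrac{3-q}2,\qquad Z=\cosh y\,\sqrt{\cosh((1+q)y)}.$$

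The derivative of $N^2$ in $y$ is $2e^{\kappa y}\big(Z'+\kappa(Z-e^{\kappa y})\big)$. The function $Z$ is log-convex, hence convex, so $0\le Z-1\le yZ'\le\frac12Z'$. Also $|\kappa|\le\frac58$ and $|e^{\kappa y}-1|\le y\le Z'$. Thus $|\kappa(Z-e^{\kappa y})|\le\frac{15}{16}Z'$, and $N$ is nondecreasing.

Set $\nu(r)=0$ for $r\le r_0$, and $\nu(r)=(N(r)-1)(E(r)-E_0)$ for $r>r_0$. Define $\rho=X-\nu/E^2$. Then (ii) is equivalent to

$$\big(N(w)-N(u)\big)\big(E(w)-E(u)\big)\le\nu(u)+\nu(w).$$

Suppose $u\le w$. If $w\le r_0$, the left side is nonpositive. Otherwise it is at most $\nu(w)$, because $1\le N(u)\le N(w)$ and $E(u)\ge E_0$.

*Proof of (iii).* We have $\rho(1)=1$. Fix $r>1$, and put $\xi=X(1/r)=\rho(1/r)\in(0,1)$ and $\eta=1-\xi$. We must show that $\rho(r)>1+\eta$. By the definition of $X$,

$$X(r)^2-(1+\eta)^2=\eta B,\qquad B:=r(1+\xi)-3+\xi.\tag{10}$$

Moreover,

$$r\xi\ge1\quad\text{if } r\le10.\tag{11}$$

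Indeed, $(r\xi)^{-4}\le\frac12(r^{-5}+r^{1/4})$. The right side is convex in $\log r$ and is at most $1$ at $r=1$ and $r=10$.

If $r\le r_0$, then $\rho(r)=X(r)$, and (11) gives $B\ge\xi^{-1}+\xi-2>0$, as required.

Suppose $r>r_0$, and write $E(r)/E_0=\tau=1+s$. Since $2E(r)^4-2E_0^4\le r-r_0$, (9) gives

$$r-\tfrac54\ge\tfrac85(\tau^4-1)\ge\tfrac{32}5(s+s^2).\tag{12}$$

In particular $r\ge\frac54\tau^4$. Hence $\xi^{-4}=r^{q-1}E_0^4\tau^4\ge\tau^8$, that is, $\eta\ge1-\tau^{-2}$. Since $E(r)\le\tau$,

$$\rho(r)=\frac{X(r)}\tau+\frac{s}{\tau E(r)}\ge\frac{X(r)}\tau+\frac s{\tau^2}.$$

It therefore suffices to prove $X(r)^2>\big((1+\eta)\tau-s/\tau\big)^2$. By (10), this reads

$$B>2(1+\eta)s+(2+\eta)s^2+\frac{1+\tau^{-2}}\eta\,s^2.$$

The last term is at most $\frac{\tau^2+1}{\tau+1}s\le s+s^2$. So the right side is at most $(5-2\xi)(s+s^2)$. By (12),

$$128\big(B-(5-2\xi)(s+s^2)\big)\ge28r+168r\xi+78\xi-259.$$

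This is positive if $r\ge10$. If $r\le10$, then by (11) it is at least $2\sqrt{28\cdot78}+168-259>2$. ∎

*Proof of Theorem 5:* Constant sequences give equality. Assume that $H$ is not constant. We distinguish three cases.

*Case 1: $0<p\le3-2\sqrt2$.* By (6) and the Cauchy–Schwarz inequality, $U_i\ge\frac12(V_i+V_i^*)$, where

$$V_i=H_{i-1}^{1/2}H_i^{(p-1)/2}H_{i+1}^{p/2}$$

and $V_i^*$ is obtained by exchanging $i-1$ and $i+1$.

In this range of $p$, the polynomial $x^2-(1-p)x+p$ has real roots $\alpha,\beta\in(0,1)$, and $(1-\alpha)(1-\beta)=2p$. Let $P$ be the cyclic shift, $(Px)_i=x_{i+1}$. Taking logarithms entrywise, we have $P\log V=\frac12(1-\alpha P)(1-\beta P)\log H$. Hence

$$p\log H=D\log V,\qquad D=2p\,(1-\alpha P)^{-1}(1-\beta P)^{-1}P.$$

Expanding in geometric series shows that $D$ is doubly stochastic with positive entries. Since $H$ is not constant, neither is $V$, and Jensen's inequality gives $\sum H_i^p<\sum V_i$. Reversing the numbering gives the same for $V^*$, so (7) is strict.

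For $p>0$ we also have $f_i^2\le m_i(H_i+H_{i+1})/2$. Thus $(\sum f_i)^2\le\sum H_i^p\sum H_i$, and (8) is strict as well.

*Case 2: $0\le q\le1+\sqrt2$.* Lemmas 3 and 4(i) give

$$\sum U_i>\sum m_i\big(1+\tanh y_i\tanh(qy_i)\big)=\sum\frac{2f_i^2}{H_i+H_{i+1}}.$$

The middle expression is at least $\sum H_i^p$. The last is at least $(\sum f_i)^2/\sum H_i$, by the Cauchy–Schwarz inequality.

*Case 3: $1+\sqrt2<q\le2+\sqrt5$.* Lemmas 3 and 4(ii) show that (7) is strict. Since $2+\sqrt5<17/4$, Lemma 6 applies. Its part (i) gives

$$\sum H_i=\sum H_i\,\frac{X(u_i)^2+X(w_i)^2}2.$$

Using the Cauchy–Schwarz inequality, then (6) with part (ii), and finally part (iii), we obtain

$$\begin{aligned}\Big(\sum U_i\sum H_i\Big)^{1/2}&\ge\sum\sqrt{U_iH_i}\;\frac{X(u_i)+X(w_i)}2\\&\ge\sum\frac{f_{i-1}\rho(u_i)+f_i\rho(w_i)}2\\&=\sum f_i\,\frac{\rho(1/w_i)+\rho(w_i)}2>\sum f_i .\qquad∎\end{aligned}$$

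## IV. Convex formations improve at every instant

It remains to control the term $Q(f)$ in (5). We use Minkowski's inequality [17, Sec. 7.2]: the mixed area of two planar convex bodies with nonempty interior satisfies $A(K,K')^2\ge A(K)A(K')$, with equality exactly when they are homothetic. The following form of it is classical. The case of constant $H$ and $x$, with its equality statement, appears in [16, Thm. 6.1].

**Lemma 7.** *For a strictly convex $n$-gon and every $x\in\mathbb R^n$,*

$$Q(x)\le\frac1S\Big(\sum x_i\Big)^2.$$

*If $H$ is constant and equality holds for a positive constant sequence $x$, then the polygon is affinely regular.*

*Proof:* Put $d_i=(x_iv_{i-1}-x_{i-1}v_i)/H_i$. Then $[d_i,v_i]=[d_{i+1},v_i]=x_i$, and expansion gives $\sum[d_i,d_{i+1}]=Q(x)$.

For small $\varepsilon>0$, the points $z_i+\varepsilon d_i$ form a convex polygon $K'$ whose sides are parallel to those of the given polygon $K$. We have

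$$2A(K')=S+2\varepsilon\sum x_i+\varepsilon^2Q(x),\qquad 2A(K,K')=\sum[z_i+\varepsilon d_i,v_i]=S+\varepsilon\sum x_i.$$

Minkowski's inequality now gives the bound.

If equality holds, then $K'=\lambda K+b$, so $\varepsilon x_i=[(\lambda-1)z_i+b,v_i]$. For a positive constant sequence $x$, summing shows that $\lambda>1$. Move the origin to the center of the homothety. Then $[z_i,z_{i+1}]$ is a positive constant $F$. It follows that $z_{i-1}+z_{i+1}=k_iz_i$ with $k_i$ real, and that $H_i=(2-k_i)F$.

If $H$ is constant, so is $k_i$. Thus $z$ is an eigenvector of $P+P^{-1}$, and $z_i=\alpha\omega^{li}+\beta\omega^{-li}$ for some integer $l$, where $\omega=e^{2\pi j/n}$ and $j=\sqrt{-1}$. Strict convexity forces $l\equiv\pm1$. ∎

Combining this lemma with Theorem 5 yields the counterpart of Gage's theorem.

**Theorem 8.** *Let $-2-\sqrt5\le p\le3-2\sqrt2$, and let a strictly convex $n$-gon evolve by (1). If it is affinely regular, then $I_p$ is constant. Otherwise $\dot I_p(t)>0$ for all $t\ge0$. In both cases $I_p(t)\to\frac4n\sin^2\frac\pi n$.*

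*Proof:* The right side of (5) equals

$$(2-\sigma)\Big(\sum U_i-\sum H_i^p\Big)+\sigma\Big(\sum U_i-\frac{(\sum f_i)^2}{\sum H_i}\Big)+\Big(\frac{(\sum f_i)^2}S-Q(f)\Big).$$

All three terms are nonnegative, by (2), Theorem 5, and Lemma 7. If the second vanishes, then $H$ is constant, and hence so is $f$. If the third also vanishes, the polygon is affinely regular.

An affinely regular polygon evolves by dilation about its centroid, both forward and backward in time. So a solution is affinely regular either at all times or at none. This proves the assertions about $\dot I_p$.

For the limit, write the first harmonic of the side sequence $v_i(0)$ as $a\cos\frac{2\pi i}n+b\sin\frac{2\pi i}n$, with $a,b\in\mathbb R^2$. It decays more slowly than every higher harmonic. Hence the rescaled polygon tends to an affinely regular one, provided that $a$ and $b$ are independent.

Suppose they are dependent. Then, for some nonzero linear functional $\ell$, the sequence $\ell(v_i(0))$ is orthogonal to $1$, $\cos\frac{2\pi i}n$, and $\sin\frac{2\pi i}n$. By convexity, the indices where it is positive form a nonempty proper cyclic interval. Some combination of these three sequences is positive on that interval and negative elsewhere. This contradicts orthogonality. ∎

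Comparing time zero with the limit gives an isoperimetric inequality. Its case $p=0$ is that of [13], and the cases $p>0$ are stronger.

**Corollary 9.** *For $p\le3-2\sqrt2$, every strictly convex $n$-gon satisfies $I_p\le\frac4n\sin^2\frac\pi n$, with equality only if it is affinely regular.*

*Proof:* Apply Theorem 8 with $p=3-2\sqrt2$, and use that $M_p$ is nondecreasing in $p$. ∎

The lower endpoint makes the collision avoidance in [1] quantitative for convex formations.

**Corollary 10.** *Let a strictly convex $n$-gon evolve by (1). Let $\mu=\min_iH_i/S$, and let $\Delta$ be the diameter. Then, for all $t\ge0$,*

$$\mu(t)\ge n^{2-\sqrt5}\mu(0),\qquad \min_{i\ne k}|z_i(t)-z_k(t)|\ge n^{2-\sqrt5}\mu(0)\,\frac{S(t)}{\Delta(t)}.$$

*Proof:* For $q=2+\sqrt5$ we have $\mu\le I_{-q}\le n^{1/q}\mu$ and $1/q=\sqrt5-2$. Theorem 8 gives the first bound. Every vertex other than $z_i$ lies on or beyond the line $z_{i-1}z_{i+1}$, whose distance from $z_i$ is at least $H_i/\Delta$. This gives the second. ∎

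There is also a consequence for formations that need not be convex. Recall from [1] that, in a counterclockwise star formation, the nonzero vectors from the centroid to the robots make one full turn, in steps of angle between $0$ and $\pi$.

**Corollary 11.** *Let robots evolving by (1) start in a counterclockwise star formation with centroid $0$, and put $F_i=[z_i,z_{i+1}]$. For $-2-\sqrt5\le p\le3-2\sqrt2$, the ratio*

$$M_p(F)\Big/\sum_{1\le i<k\le n}[z_i,z_k]$$

*increases strictly, unless the formation is affinely regular.*

*Proof:* The vectors $z_1,\dots,z_n$ are the sides of a strictly convex polygon, which evolves by (1) up to translation. The displayed quantity is its ear ratio. That polygon is affinely regular exactly when the formation is. ∎

## V. Midpoint polygons are more regular

We next consider discrete time. For $0<s<1$, let

$$z_i'=(1-s)z_i+sz_{i+1}.\tag{13}$$

The case $s=\frac12$ is the midpoint iteration. The map preserves strict convexity, since it chooses one interior point of each side.

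**Theorem 12.** *For every strictly convex $n$-gon and every $0<s<1$, we have $I_0(z')\ge I_0(z)$. Equality holds if and only if the polygon is affinely regular.*

*Proof:* Put $\theta=s(1-s)$. Expanding the new sides, and subtracting the corners that are cut off, gives

$$H_i'=(1-s)^2H_i+\theta c_i+s^2H_{i+1},\qquad S'=(1-\theta\sigma)S.$$

Choose $x_i=(H_iH_{i+1}/H_i')^{1/2}$ and set $g_i=(1-s)x_{i-1}+sx_i$. The formula for $H_i'$ gives

$$n=\sum\frac{x_i^2H_i'}{H_iH_{i+1}}=\sum\frac{g_i^2}{H_i}-\theta Q(x).$$

Since $\sum x_i=\sum g_i$, Lemma 7 and the Cauchy–Schwarz inequality give $Q(x)\le\sigma\sum g_i^2/H_i$. Also $g_i\ge x_{i-1}^{1-s}x_i^s$. The arithmetic–geometric mean inequality therefore yields

$$1\ge\frac{S'}S\cdot\frac1n\sum\frac{g_i^2}{H_i}\ge\frac{S'}S\cdot\frac{M_0(x)^2}{M_0(H)}=\frac{I_0(z)}{I_0(z')}.$$

Equality forces $x$ and $H$ to be constant, and forces equality in Lemma 7. The polygon is then affinely regular. Conversely, (13) preserves affine regularity. ∎

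An Euler step for (1) of size $0<h\le\frac12$ is, up to renumbering, the composition of the maps (13) with parameters $s$ and $1-s$, where $2s(1-s)=h$. Hence $I_0$ is also monotone for this sampled control law.

## VI. Limitations of the ear ratios

Neither endpoint in Theorem 8 can be improved when all $n$ are allowed. We first show that (7) is necessary for monotonicity.

**Lemma 13.** *Let $p\in\mathbb R$. If some positive periodic sequence violates (7), then some strictly convex polygon has $\dot I_p(0)<0$.*

*Proof:* Let the sequence have period $k$, and form $f$ and $U$ from it by (4). For a large integer $m$, choose $\varepsilon>0$ so that the angles $\delta_i=\arcsin(\varepsilon/U_i)$ sum to $2\pi/m$ over one period.

Take $km$ vectors $v_i$ of length $f_i/\sqrt\varepsilon$, with $v_i$ turned counterclockwise from $v_{i-1}$ by $\delta_i$. They make one full turn. They sum to zero because $v_{i+k}=e^{2\pi j/m}v_i$. Thus they are the sides of a strictly convex polygon, and the numbers $[v_{i-1},v_i]=f_{i-1}f_i/U_i$ reproduce the given sequence.

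From $\sin(\delta_i+\delta_{i+1})\le\sin\delta_i+\sin\delta_{i+1}$ we get

$$\frac{c_if_i^2}{H_iH_{i+1}}\le U_i+U_{i+1},$$

so $Q(f)\ge0$. Every $k$th vertex belongs to a regular $m$-gon whose side length is bounded below as $m\to\infty$. Hence $S$ is at least a constant times $m^2$, and $\sigma\to0$. The right side of (5) is at most

$$m\left(2\sum_{i=1}^k(U_i-H_i^p)+\sigma\sum_{i=1}^kH_i^p\right),$$

which is negative for large $m$. ∎

**Theorem 14.** *If $p<-2-\sqrt5$ or $p>3-2\sqrt2$, then for some $n$ there is a strictly convex $n$-gon with $\dot I_p(0)<0$ under (1).*

*Proof:* By Lemma 13, it suffices to violate (7).

Suppose first that $p<-2-\sqrt5$ or $p\ge1$, so that $1-4p-p^2<0$. Take $\log H_i=\varepsilon\cos(2\pi i/k)$. For fixed $k$ and $\varepsilon\to0$,

$$\gamma(y_i)=\tfrac12(1-4p-p^2)y_i^2+O(\varepsilon^4),\qquad L_i=\tfrac{1+p}2(y_i-y_{i-1})+O(\varepsilon^2).$$

Lemma 3 gives

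$$\sum(U_i-H_i^p)=\tfrac12\Big(1-4p-p^2+(1+p)^2\sin^2\tfrac\pi k\Big)\sum y_i^2+O(\varepsilon^3).$$

This is negative if $k$ is large and $\varepsilon$ is then small.

Now suppose that $3-2\sqrt2<p<1$, so that $2p>(1-\sqrt p)^2$. Choose an integer $R$ with $1/R<2p-(1-\sqrt p)^2$. Define a sequence of period $2R+1$ by

$$b_0=0,\qquad b_{\pm i}=\frac{R^{\,i-1}}{(i-1)!}\quad(1\le i\le R),$$

and put $H_i=\varepsilon^{b_i}$. Then $\sum H_i^p\ge1$.

By (6) and $\psi(r)\le r^{1/2}+r^{p/2}$, each $U_i$ is bounded by a sum of four terms $\varepsilon^{a/2}$, where

$$a=\lambda b_{i-1}+\lambda' b_{i+1}+(2p-\lambda-\lambda')b_i,\qquad \lambda,\lambda'\in\{1,p\}.$$

For $i=0$, clearly $a>0$. For $1\le i\le R$,

$$\frac a{b_i}=\lambda\frac{i-1}R+\lambda'\frac Ri+2p-\lambda-\lambda'\ge2p-\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2-\frac1R>0.$$

Negative indices follow by symmetry. Thus $\sum U_i\to0$ as $\varepsilon\to0$, and (7) fails. ∎

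The two endpoints therefore have different causes. The lower one is set by ear areas that vary slightly and slowly around the polygon. The upper one is set by ear areas that range over many orders of magnitude.

## VII. Conclusion

The linear rendezvous law makes a strictly convex formation steadily more regular, when regularity is measured by an ear ratio of order $-2-\sqrt5\le p\le3-2\sqrt2$. No other real order works for all numbers of robots, and neither does any nonconstant continuous measure of the shape of the enclosed region. The ratio of order zero is also monotone under the midpoint iteration.

Two questions remain. The counterexamples of Section VI use many robots, and we have not determined the range of monotone exponents for a fixed $n$. We also do not know the full range for the discrete map (13).
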